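# Free energies of Boltzmann Machines: self-averaging at speed $N^2$ from below, at any load and noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of a restricted Boltzmann machine with $N$ visible units, $P\sim\alpha N$ hidden units and random weights is self-averaging, and its deviations are known to have probability at most $e^{-cN}$. We show that downward deviations are far rarer. For Boolean weights, at every load and temperature, the intensive free energy falls $\varepsilon$ below its quenched value with probability at most $\exp(-c\varepsilon^5N^2)$ when $N$ is large. The speed $N^2$ holds for all symmetric sub-Gaussian weights and for a class of hidden units that contains the Gaussian and the Boolean ones. Upward deviations have speed exactly $N$. Finally, we give lower bounds of speed $N^2$, and we show that a nonzero firing threshold brings the lower tail back to speed $N$.

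## 1. Introduction: self-averaging and its speed

A restricted Boltzmann machine (RBM) is a network of $N$ visible and $P$ hidden units in which only units of different layers interact. With random, frozen weights it is a bipartite spin glass. If the hidden units are Gaussian, integrating them out gives the Hopfield model with $P$ patterns.

The statistical mechanics of these machines relies on the free energy $A_{P,N}$ of one sample being close to its quenched average $A^Q_{P,N}$. The main theorem of Agliari, Barra and Tirozzi [1, Theorem 1] states that $\mathbb E(A_{P,N}-A^Q_{P,N})^2\to0$ for Boolean weights and Gaussian hidden units. For deviations of fixed size, the strongest bound we know in the literature that covers the whole phase diagram is
$$\mathbb P\big(|A_{P,N}-A^Q_{P,N}|>\varepsilon\big)\le Ce^{-c(\varepsilon)N};\tag{1}$$
see Barra and Durante [2, Theorem 2.3]. For the same machine, at every load and temperature, we prove
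$$\mathbb P\big(A_{P,N}\le A^Q_{P,N}-\varepsilon\big)\le e^{-c\,\varepsilon^5N^2}\qquad\text{for }0<\varepsilon\le1,\ N\ge N_0(\varepsilon).\tag{2}$$
No nonempty event can have a higher speed, since each weight matrix has probability $2^{-NP}$. We proceed in two stages.

- *RBMs with symmetric weights.* The extensive free energy has, a priori, a Lipschitz constant of order $\sqrt N$ in the weights. We show that, at a cost $\varepsilon N$ in expectation, it can be replaced by a smaller convex function whose Lipschitz constant does not depend on $N$. This gives the speed $N^2$.
- *RBMs with Boolean weights.* We regularize the free energy and expand its gradient over subgraphs of the network. Only chain-shaped subgraphs contribute as $N\to\infty$, and a fourth-moment estimate for them gives the rate $\varepsilon^5$.

Neither stage uses replica symmetry or a formula for the limiting free energy.

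*Summary of the paper.* Section 2 discusses earlier work and the ideas involved. Sections 3 and 4 carry out the two stages, Section 5 deals with optimality, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. A short overview on the fluctuations of the free energy

Self-averaging for the Hopfield model goes back to the martingale method of Pastur, Shcherbina and Tirozzi [3]. Bounds based on concentration of measure are reviewed in [4]. In the ergodic region $\beta(1+\sqrt\alpha)<1$ much finer information is available, including Talagrand's control of the lower deviations [5] and Gaussian fluctuations [6]. The limit of the quenched free energy has recently been obtained at all parameters [2, 7, 8].

The asymmetry between the two tails is familiar for spin glasses with Gaussian couplings. For the Sherrington–Kirkpatrick model, Dotsenko, Franz and Mézard [9] predicted that a negative number of replicas returns the quenched free energy, and Parisi and Rizzo [10] predicted a lower tail of speed $N^2$. The closest rigorous result we know is due to Huang and Sellke [11]. They obtain the speed $N^2$ for the ground state of spherical models without field, using exponentially many almost orthogonal near-maximizers. Our strategy shares with theirs the use of many nearly optimal states. The idea of combining an affine minorant of small slope with concentration comes from Talagrand's work at high temperature [5].

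Boolean weights bring an additional difficulty, namely retrieval. The Gibbs measure may condense on a few patterns, so the weights cannot be replaced by Gaussian ones. Moreover, two independent machines may activate the same hidden unit with probability of order $1/N$, so a large hidden overlap is not exponentially unlikely. We therefore isolate finitely many condensed patterns, in the spirit of the extraction in [2], and let order $N$ disjoint groups of patterns play this role in turn.

For the remaining patterns we adapt Chatterjee's proof of disorder chaos [12], which builds on an interpolation of Latała. We then remove the few directions in which the averaged gradient is large, by means of Welch's tensor argument [13] and Grothendieck's inequality [14]. The estimate behind the second stage is an analogue, for the hypercube, of Haagerup's inequality [15] and of its use in free ultracontractivity [16].

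## 3. Restricted Boltzmann machines with symmetric weights

### 3.1 Preliminary definitions

Throughout, $P/N\to\alpha\in(0,\infty)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, also on matrices, and $\|\cdot\|_{\rm op}$ for the operator norm.

**Definition 1.** The weights $\xi=(\xi^\mu_i)$ form a $P\times N$ matrix of i.i.d. symmetric sub-Gaussian variables of unit variance. They are *Boolean* if they are uniform on $\{\pm1\}$. The hidden prior is a symmetric probability measure $\pi\ne\delta_0$ on $\mathbb R$ such that
$$u(x)=\ln\int e^{xz}\pi(dz)<\infty\quad\text{for all }x,\qquad b=\lim_{x\to\infty}\frac{2u(x)}{x^2}\ \text{ exists in }[0,\infty).$$

**Definition 2.** For a real $P\times N$ matrix $X$ we set
$$Z(X)=\sum_{\sigma\in\{\pm1\}^N}\int\pi^{\otimes P}(dz)\,e^{z\cdot X\sigma/\sqrt N}=\sum_\sigma\exp\sum_{\mu=1}^Pu\Big(\frac{(X\sigma)_\mu}{\sqrt N}\Big),\qquad F(X)=\ln Z(X).$$
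The free energy, the quenched free energy and the $n$-quenched free energy are
$$A_{P,N}=\frac{F(\xi)}N,\qquad A^Q_{P,N}=\mathbb EA_{P,N},\qquad\phi_{P,N}(n)=\frac1{nN}\ln\mathbb EZ(\xi)^n.$$

The temperature is absorbed in $\pi$. The machine of [1] is the case $\pi=\mathcal N[0,\beta]$, where $u(x)=\beta x^2/2$. Boolean hidden units correspond to $u(x)=\ln\cosh\beta x$. Any nontrivial bounded symmetric prior is allowed.

The letters $C,c$ denote positive constants that depend only on $\alpha$, $\pi$ and the law of the weights. Further dependence is shown by a subscript. We always take $N$ large.

The function $F$ is convex and invariant under signed permutations of rows and of columns. Since $\max(0,c|x|-C)\le u(x)\le Cx^2$, we have
$$N\ln2\le F(X)\le N\ln2+C\|X\|_{\rm op}^2,\tag{3}$$
$$\max_{\chi\in\{\pm1\}^P,\ \sigma\in\{\pm1\}^N}\chi\cdot X\sigma\le C\sqrt N\,F(X).\tag{4}$$
We fix $\Lambda\ge1$ such that [17, Theorem 4.4.5]
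$$\mathbb P(\|\xi\|_{\rm op}>\Lambda\sqrt N)\le e^{-N},\qquad\mathbb E\|\xi\|_{\rm op}^4\le\Lambda^4N^2.\tag{5}$$
In particular $\mathbb EF(\xi)^2\le CN^2$.

### 3.2 Preliminary results

**Proposition 1.** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $R<\infty$, independent of $N$, such that for large $N$:*

*(a) $\mathbb P(F(\xi)\ge\mathbb EF(\xi)+\varepsilon N)\le e^{-c_\varepsilon N}$;*

*(b) there is a convex $R$-Lipschitz function $\Phi$ on $\mathbb R^{P\times N}$ with $\Phi\le F$ everywhere and $\mathbb E\Phi(\xi)\ge\mathbb EF(\xi)-\varepsilon N$.*

The new content is (b). The proof is in Appendix A.

### 3.3 Main results

**Theorem 1.** *For every machine as in Definition 1 and every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for large $N$,*
$$\mathbb P(A_{P,N}\le A^Q_{P,N}-\varepsilon)\le e^{-c_\varepsilon N^2},\qquad e^{-C_\varepsilon N}\le\mathbb P(A_{P,N}\ge A^Q_{P,N}+\varepsilon)\le e^{-c_\varepsilon N}.$$

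**Proof.** Take $R$ and $\Phi$ from Proposition 1. Write $\xi=\xi^\le+\xi^>$, where $\xi^\le$ retains the entries of modulus at most $T$. Fix $\gamma>0$ with $\mathbb Ee^{\gamma(\xi_1^1)^2}<\infty$. By dominated convergence we can choose $T$, independent of $N$, such that
$$\mathbb Ee^{\gamma\|\xi^>\|^2}\le e^{\gamma\varepsilon^2N^2/(2R^2)}.$$
Then $R\,\mathbb E\|\xi^>\|\le\varepsilon N$, so $\mathbb E\Phi(\xi^\le)\ge\mathbb EF-2\varepsilon N$. By Markov's inequality, $F(\xi)\ge\Phi(\xi^\le)-\varepsilon N$ outside an event of probability $e^{-\gamma\varepsilon^2N^2/(2R^2)}$.

Talagrand's inequality [18] states that a convex $R$-Lipschitz function of independent variables in $[-T,T]$ deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2/(RT)^2}$. Taking $x=\varepsilon N$ gives $\mathbb P(F\le\mathbb EF-4\varepsilon N)\le e^{-c_\varepsilon N^2}$. This is the first claim, after renaming $\varepsilon$.

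The upper bound on the upper tail is Proposition 1(a). For the lower bound, suppose that every row sum of $\xi$ exceeds $y\sqrt N$. By the central limit theorem this has probability at least $e^{-C_yN}$. The term $\sigma=(1,\dots,1)$ then gives $F\ge Pu(y)$, which exceeds $\mathbb EF+\varepsilon N$ for a large fixed $y$. $\square$

**Corollary 1.** *If $n_N<0$ and $n_N/N\to0$, then $\phi_{P,N}(n_N)-A^Q_{P,N}\to0$. Moreover, the bounds of Theorem 1 hold for the deviations of the Hopfield ground state $\max_\sigma\|\xi\sigma\|^2/(2N^2)$ from its mean.*

**Proof.** Let $n=n_N$. Jensen's inequality gives $\phi_{P,N}(n)\le A^Q_{P,N}$. Since $Z\ge1$,
$$\mathbb EZ^n\le e^{nN(A^Q_{P,N}-\varepsilon)}+e^{-c_\varepsilon N^2},$$
and the second term is at most $e^{-c_\varepsilon N^2/2}$ times the first. This proves the claim along any subsequence with $n\le-1$. Monotonicity of $\phi_{P,N}$ in $n$ covers $-1<n<0$.

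For $\pi=\mathcal N[0,\beta]$, the ground state differs from $A_{P,N}/\beta$ by at most $(\ln2)/\beta$. Taking $\beta$ large in terms of $\varepsilon$ proves the second claim. $\square$

## 4. Restricted Boltzmann machines with Boolean weights

### 4.1 Preliminary definitions

**Definition 3.** For $t\in(0,1]$, the regularized free energy and its gradient are
$$F_t(X)=\min_Y\Big\{F(Y)+\frac{\|X-Y\|^2}{2tN}\Big\},\qquad V_t=\nabla F_t.$$

This is a Moreau envelope, and we use its standard properties [19]. The function $F_t$ is convex and $C^1$, it has the symmetries of $F$, and $0\le F_t\le F$. The minimizer is $Y=X-tNV_t(X)$, and
$$\partial_tF_t=-\frac N2\|V_t\|^2,\qquad\|V_t\|^2\le\frac{2F}{tN},\tag{6}$$
$$tN\,\|V_t(X)-V_t(X')\|^2\le\langle V_t(X)-V_t(X'),X-X'\rangle.\tag{7}$$

### 4.2 Preliminary results

By (6), $\mathbb E\|V_t(\xi)\|^2\le C/t$, which just fails to be integrable at $t=0$. The next proposition, proved in Appendix B, improves the power.

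**Proposition 2.** *For Boolean weights and $t\in(0,1]$, $\ \limsup_N\mathbb E\|V_t(\xi)\|^2\le Ct^{-3/4}$.*

### 4.3 Main results

**Theorem 2.** *Let the weights be Boolean. There are $c,C>0$, depending only on $\alpha$ and $\pi$, such that for every $\varepsilon\in(0,1]$ and all large $N$,*
$$\mathbb P(A_{P,N}\le A^Q_{P,N}-\varepsilon)\le\exp(-c\,\varepsilon^5N^2).$$
*Furthermore, for every $t\in(0,1]$ and all large $N$,*
$$A^Q_{P,N}-Ct^{1/4}\le\phi_{P,N}(-tN/8)\le A^Q_{P,N}.\tag{8}$$

**Proof.** Let $\Delta(t)=\limsup_NN^{-1}\mathbb E[F(\xi)-F_t(\xi)]$. With $\Phi$ as in Proposition 1,
$$F_t(X)\ge\min_Y\Big\{\Phi(X)-R\|X-Y\|+\frac{\|X-Y\|^2}{2tN}\Big\}=\Phi(X)-\frac{tNR^2}2.$$
Hence $\Delta(t)\le\varepsilon+tR^2/2$. Since $\varepsilon$ is arbitrary, $\Delta(t)\to0$ as $t\to0$.

On an interval $[t_0,t]$ with $t_0>0$, the quantity $\mathbb E\|V_{t'}\|^2$ is at most $C/t_0$. Therefore (6), Proposition 2 and the reverse Fatou lemma give
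$$\Delta(t)\le\Delta(t_0)+C\int_{t_0}^t(t')^{-3/4}dt'.$$
Letting $t_0\to0$ yields $\Delta(t)\le Ct^{1/4}$.

Maurey's convex inf-convolution inequality [20], rescaled to $\{\pm1\}$, states that for convex $f$,
$$\mathbb Ee^{-f(\xi)}\cdot\mathbb E\exp\Big(\inf_Y\big\{f(Y)+\tfrac1{16}\|\xi-Y\|^2\big\}\Big)\le1.$$
Take $f=\lambda F$ with $\lambda=tN/8$. The infimum is then $\lambda F_t(\xi)$, so $\mathbb EZ^{-\lambda}\le e^{-\lambda\mathbb EF_t}$ by Jensen's inequality. This gives the left side of (8). The right side is Jensen's inequality.

Finally, (8) and Markov's inequality give
$$\mathbb P(A_{P,N}\le A^Q_{P,N}-\varepsilon)\le\exp\Big(-\frac{tN^2}8\,(\varepsilon-Ct^{1/4})\Big).$$
We may assume $C\ge1$, and we choose $t=(\varepsilon/2C)^4$. $\square$

**Remark 1.** For $\pi=\mathcal N[0,\beta]$ this is (2). In that case $A^Q_{P,N}$ converges [2, 7], so the tail bounds also hold with its limit in its place.

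## 5. Optimality and the role of thresholds

**Proposition 3.** *In each of the following cases, the stated bound holds for all small $\varepsilon>0$ and large $N$.*

*(a) For Gaussian weights and any admissible $\pi$, $\ \mathbb P(A_{P,N}\le A^Q_{P,N}-\varepsilon)\ge e^{-C\varepsilon^2N^2}$.*

*(b) For Boolean weights and $\pi=\mathcal N[0,\beta]$, if $\alpha\ge1$ or $\alpha\beta>2\ln2$, then $\mathbb P(A_{P,N}\le A^Q_{P,N}-\varepsilon)\ge2^{-NP}$.*

*(c) For Boolean weights and $\pi=\mathcal N[0,\beta]$, add a threshold term $\theta\sum_i\sigma_i$ with $\theta\ne0$ to the exponent in $Z$. Then, for even $N$, $\ \mathbb P(A_{P,N}\le A^Q_{P,N}-\varepsilon)\ge e^{-C_\theta N}$.*

The proof is in Appendix C. The bound (1) is insensitive to thresholds [2]. Part (c) shows that (2) requires them to vanish, as they do in [1, Theorem 1].

## 6. Conclusions

The free energy of an RBM without thresholds self-averages at two different speeds. It can be raised by a fixed amount at a cost of order $N$ in log-probability, whereas lowering it costs at least order $N^2$. This holds in the ergodic, spin-glass and retrieval phases alike. For Boolean weights the cost is at least $c\varepsilon^5N^2$.

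We do not claim that the exponent $5$ is optimal: the value predicted for the Sherrington–Kirkpatrick model is $12/5$ [10]. The bounds concern deviations of fixed size, and we have not estimated $N_0(\varepsilon)$. For Boolean weights, we have shown that the lower-deviation event is nonempty only in the range of Proposition 3(b).

## Appendix A. Proof of Proposition 1

The proof has four stages.

### i. Reduction to bounded hidden units and finitely many patterns

Let $M\ge1$ satisfy $\pi([-M,M])\ge1/2$, and put $u_M(x)=\ln\int_{[-M,M]}e^{xz}\pi(dz)\ge-\ln2$. Since $u(x)\le Cx^2$, there is $\gamma_0>0$ with $\int e^{2\gamma_0z^2}d\pi<\infty$. Jensen's inequality gives
$$\gamma_0\int_{[-M,M]}z^2e^{xz-u_M(x)}\pi(dz)\le\ln\Big(2\int e^{xz+\gamma_0z^2}\pi(dz)\Big)\le C(1+x^2).$$
By Markov's inequality there is thus a constant $L\ge1$, *independent of $M$*, with the following property. For $p\le P$ let
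$$\mathcal D=\{z\in[-M,M]^p:\|z\|^2\le LN\}.$$
Then
$$\int_{\mathcal D}e^{x\cdot z}\pi^{\otimes p}(dz)\ge\frac12\,e^{\sum_\mu u_M(x_\mu)}\qquad\text{whenever }\|x\|^2\le\Lambda^2N.\tag{9}$$

For $\zeta\in\mathbb R^{p\times N}$ and $h\in\mathbb R^N$, define the convex function
$$G(\zeta,h)=\ln\sum_\sigma\int_{\mathcal D}\pi^{\otimes p}(dz)\,e^{z\cdot\zeta\sigma/\sqrt N+h\cdot\sigma},$$
and let $\omega_{\zeta,h}$ be the associated Gibbs measure. For $a\in\mathbb R^K$, with $K$ arbitrary, put $g(a)=\mathbb EG(\zeta,\tilde\zeta^Ta)$. Here $\zeta$ and $\tilde\zeta$ are independent weight matrices of sizes $p\times N$ and $K\times N$.

**Lemma 1.** *For every small $\delta>0$ there are $\tau\in(0,\alpha/2)$, $M$ and $K$, independent of $N$, such that the following holds with $s=\lceil\tau N\rceil$ and $p=P-s$. For each large $N$ there are $a\in\mathbb R^K$ with $\|a\|\le C$, and $w\in\mathbb R$, such that*
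$$F(X)\ge G(X_0,X_1^Ta)-w\tag{10}$$
*for every real matrix $X$ and all disjoint blocks $X_0$, $X_1$ of $p$ and $K$ of its rows, and*
$$\mathbb P\big(F(\xi)>g(a)-w+C\delta N\big)\le e^{-c_\delta N}.\tag{11}$$

**Proof.** *Concentration.* Let $S$ be a set of $s$ rows and let $y\in\mathbb R^s$ satisfy $\|y\|\le\Lambda$. Then
$$G_{S,y}:=G(\xi_{S^c},b\,\xi_S^Ty)=\ln\int_{\mathcal D}\pi^{\otimes p}(dz)\prod_{i=1}^N2\cosh(v\cdot\xi_i),$$
where $\xi_i$ is the $i$-th column and $v=(z/\sqrt N,by)$ satisfies $\|v\|^2\le L+b^2\Lambda^2$.

Setting the $i$-th column to zero decreases $G_{S,y}$ by an amount $\Delta_i\ge0$. The expectation of $e^{\Delta_i}$ over that column is at most $C$. Hence the martingale differences $d_i$ of $G_{S,y}$ along the columns satisfy $\mathbb E[e^{|d_i|}\mid\xi_1,\dots,\xi_{i-1}]\le C$. Using $e^{\lambda d}\le1+\lambda d+\lambda^2e^{|d|}$ for $|\lambda|\le1$, we obtain
$$\mathbb P(G_{S,y}\ge g(by)+\delta N)\le e^{-c_0\delta^2N},\tag{12}$$
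where $c_0\in(0,1]$ does not depend on $\delta$, $\tau$ or $M$.

*Choice of parameters.* Choose $C_\delta$ such that, for all $x$,
$$(1-\delta)\frac b2x^2-C_\delta\le u(x)\le\Big(\frac b2+\delta\Big)x^2+C_\delta.$$
Next choose $\tau$ so small that $C_\delta\tau\le\delta$ and $\binom Ps(3\Lambda/\delta)^s\le e^{c_0\delta^2N/2}$ for large $N$. Then choose $M$ such that $u\le u_M+\delta$ on $[-\Lambda/\sqrt\tau,\Lambda/\sqrt\tau]$. Fix a $\delta$-net of the ball of radius $\Lambda$ in $\mathbb R^s$, with at most $(3\Lambda/\delta)^s$ points.

*Upper bound on $F$.* Suppose $\|\xi\|_{\rm op}\le\Lambda\sqrt N$. Given $\sigma$, let $x=\xi\sigma/\sqrt N$. Let $S$ index its $s$ largest coordinates in modulus, and let $y$ be a net point within $\delta$ of $x_S/\sqrt N$. Then
$$\sum_{\mu\in S}u(x_\mu)\le b\sqrt N\,y\cdot x_S-\frac{bN}2\|y\|^2+C\delta N.$$
Outside $S$ we have $|x_\mu|\le\Lambda/\sqrt\tau$, so we can replace $u$ by $u_M+\delta$ and use (9). Summing over $\sigma$ gives
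$$Z(\xi)\le e^{C\delta N}\sum_{S,y}\exp\Big(G_{S,y}-\frac{bN}2\|y\|^2\Big).$$
Now let $y$ be a net point that maximizes $g(by)-bN\|y\|^2/2$. By (5), (12) and a union bound, with probability at least $1-e^{-c_\delta N}$,
$$F(\xi)\le g(by)-\frac{bN}2\|y\|^2+C\delta N.\tag{13}$$

*Compression of $y$.* Let $k=\lceil\delta^{-2}\rceil$ and $K=2k$. Define $y'\in\mathbb R^K$ by keeping the $k$ largest coordinates of $y$ in modulus, and replacing the others by $k$ equal coordinates with the same total norm. Both the removed and the new coordinates have modulus at most $\Lambda\delta$.

We use the $L^1$ Berry–Esseen theorem [21]: a sum of independent centered variables $Y_\mu$ of total variance $r^2>0$ is within $W_1$-distance $Cr^{-2}\sum\mathbb E|Y_\mu|^3$ of $\mathcal N[0,r^2]$. It shows that the one-site fields generated by $y$ and $y'$ are within $W_1$-distance $C\delta$. Since $G$ is $1$-Lipschitz in $h$ for the $\ell^1$ norm, the choice
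$$a=(1-\delta)by',\qquad w=(1-\delta)\frac{bN}2\|y'\|^2+KC_\delta$$
satisfies $|g(a)-g(by)|\le C\delta N$. As $\|y'\|=\|y\|$, (13) implies (11).

Finally, for $x\in\mathbb R^K$,
$$\sum_{j\le K}u(x_j)\ge(1-\delta)\frac b2\|x\|^2-KC_\delta\ge\sqrt N\,a\cdot x-w.$$
Apply this to the rows of $X_1$, restrict the hidden units of $X_0$ to $\mathcal D$, and drop the other rows using $u\ge0$. This gives (10). $\square$

From (10), (11) and $\mathbb EF^2\le CN^2$ we get
$$g(a)-w\le\mathbb EF(\xi)\le g(a)-w+C\delta N.\tag{14}$$
Together with (11), this proves Proposition 1(a).

### ii. Chaos for the hidden overlap

Call two weight matrices $\zeta,\zeta'$ *$\rho$-correlated* if, independently for each entry, the two values coincide with probability $\rho$ and are independent otherwise. Let $h,h'$ be independent copies of $\tilde\zeta^Ta$, independent of $(\zeta,\zeta')$. Sample $(\sigma,z,\sigma',z')$ from $\Omega=\omega_{\zeta,h}\otimes\omega_{\zeta',h'}$, and set
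$$q=\frac{\sigma\cdot\sigma'}N,\qquad r=\frac{z\cdot z'}N.$$
We write $\mathbb E_\rho$ for the average over all of this randomness.

**Lemma 2.** *For $\rho\in(0,1)$ there are $B,\vartheta>0$, depending on $M$ and $\rho$ but not on $N$ or $a$, such that*
$$\mathbb E_\rho r^{2k}\le L^{2k}(Bk/N)^{\vartheta k}\qquad\text{for all integers }k\ge\sqrt N.$$

**Proof.** Let $Y=N(q^2+r^2)$, $W=\Omega(e^{\lambda Y})$ and $\psi(\rho,\lambda)=\mathbb E_\rho e^{\lambda Y}$, where $\lambda\ge0$.

At $\rho=0$ the two samples are independent. By symmetry of the weights, the law of each is invariant under sign changes of its coordinates. Conditionally on $(\sigma',z')$ and on the moduli $|z_\mu|$, the variables $\sqrt Nq$ and $\sqrt Nr$ are thus independent Rademacher sums, with variances $1$ and at most $M^2L$. Hence
$$\psi(0,\lambda_0)\le2\qquad\text{for }\lambda_0=\frac1{4M^2L}.$$

Fix an entry $e=(\mu,i)$ and regard $W$ as a function of $(x,y)=(\zeta_e,\zeta'_e)$. These variables multiply $z_\mu\sigma_i/\sqrt N$ and $z'_\mu\sigma'_i/\sqrt N$, which are bounded by $M/\sqrt N$. So the derivatives of $W$ of order $j\le3$ are bounded by $C_MN^{-j/2}W$, and
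$$\Big|\ln\frac{W(x,y)}{W(0,0)}\Big|\le\frac{2M(|x|+|y|)}{\sqrt N}.$$

The contribution of $e$ to $\partial_\rho\psi$ is the difference between the averages of $W$ with $x=y$ and with $x,y$ independent. These two laws have the same moments up to order two, except that $\mathbb Exy$ equals $1$ and $0$ respectively. By Taylor's formula the difference is
$$\partial_x\partial_yW(0,0)+O_M(N^{-3/2})W(0,0)=\mathbb E_e\,\partial_x\partial_yW+O_M(N^{-3/2})\,\mathbb E_eW,$$
where $\mathbb E_e$ averages over the $\rho$-correlated pair at $e$. Summing over $e$ gives
$$\partial_\rho\psi\le N\,\mathbb E_\rho\Big[e^{\lambda Y_{11}}\big(q_{11}r_{11}-q_{12}r_{12}-q_{21}r_{21}+q_{22}r_{22}\big)\Big]+C_M\sqrt N\,\psi.$$
Here the subscript $jl$ refers to replica $j$ of the first machine and replica $l$ of the second.

We have $N|q_{jl}r_{jl}|\le Y_{jl}/2$, and all the $Y_{jl}$ have the law of $Y$. Expanding the exponential and using Hölder's inequality gives $\mathbb E_\rho Y_{jl}e^{\lambda Y_{11}}\le\mathbb E_\rho Ye^{\lambda Y}$. Therefore
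$$\partial_\rho\psi\le2\partial_\lambda\psi+C_M\sqrt N\,\psi.$$
Integrating along $\lambda=\lambda_0-2\rho$ up to $\rho_0=\lambda_0/4$, we find $\psi(\rho_0,\lambda_0/2)\le2e^{C_M\sqrt N}$. For $k\ge\sqrt N$ this yields
$$\mathbb E_{\rho_0}r^{2k}\le2e^{C_M\sqrt N}\,k!\,\Big(\frac2{\lambda_0N}\Big)^k\le(Bk/N)^k.$$

To reach larger $\rho$, note that $\mathbb E_\rho r^{2k}=N^{-2k}\,\mathbb E\langle f(\zeta),f(\zeta')\rangle$ with $f(\zeta)=\mathbb E_h\,\omega_{\zeta,h}(z^{\otimes2k})$. By the Hoeffding decomposition of $f$, this is a polynomial in $\rho$ with nonnegative coefficients. Its value at $\rho=1$ is at most $L^{2k}$. If $\rho=\rho_0^\vartheta$ with $\vartheta\in(0,1)$, Hölder's inequality gives the claim. If $\rho\le\rho_0$, it follows by monotonicity with $\vartheta=1$. $\square$

### iii. Small overlap moments exclude a dominant subspace

**Lemma 3.** *If $z,z'$ are i.i.d. bounded random vectors and $Q$ is a fixed orthogonal projection of rank $k$, then*
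$$\mathbb E\|Qz\|^2\le2\big(\mathbb E(z\cdot z')^{2k}\big)^{1/2k}.$$

**Proof.** The matrix $T=\mathbb E[z^{\otimes k}(z^{\otimes k})^T]$ satisfies $\|T\|^2=\mathbb E(z\cdot z')^{2k}$. Let $\mathcal Q$ be the orthogonal projection onto the symmetric $k$-tensors over the range of $Q$. Its rank is $\binom{2k-1}k\le4^k$, and $\mathcal Qz^{\otimes k}=(Qz)^{\otimes k}$. Hence
$$(\mathbb E\|Qz\|^2)^k\le\mathbb E\|Qz\|^{2k}=\operatorname{tr}(\mathcal QT)\le2^k\|T\|.\qquad\square$$

### iv. An affine minorant of bounded slope

Fix $\delta$ and the objects of Lemma 1. Divide the rows of any matrix $X$ into a block $X_0$ of $p$ rows, blocks $X_1,\dots,X_m$ of $K$ rows each, and a remainder. Here $m=\lfloor s/K\rfloor\ge c_\delta N$.

For the weight matrix $\xi$, call the first block $\zeta$, and let $h^j$ be the value of $X_j^Ta$ at $X=\xi$. Given $\zeta$, obtain $\zeta^1,\dots,\zeta^m$ independently, by resampling each entry of $\zeta$ with probability $\delta$. Put
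$$\omega_j=\omega_{\zeta^j,h^j},\qquad\Gamma_j=\frac{\omega_j(z\sigma^T)}{\sqrt N},\qquad\bar\Gamma=\frac1m\sum_j\Gamma_j,\qquad\Gamma=\mathbb E[\Gamma_1\mid\zeta].$$
Let $\mathbb E_\zeta$ denote the conditional average, given $\zeta$, over a sample $(\sigma,z)$ from $\omega_1$.

*Two projections.* Let $k=\lceil\gamma N\rceil$ with $0<\gamma<\alpha/4$. Let $Q=Q(\zeta)$ project onto $k$ top eigenvectors of $\Sigma=\mathbb E_\zeta zz^T$. Since $\operatorname{tr}\Sigma\le LN$,
$$\|(1-Q)\Sigma(1-Q)\|_{\rm op}\le L/\gamma.\tag{15}$$
Samples from $\omega_1$ and $\omega_2$ are i.i.d. given $\zeta$. Their joint law is that of Lemma 2, with $\rho=(1-\delta)^2$. Lemma 3, applied conditionally, and Jensen's inequality give
$$\mathbb E\,\mathbb E_\zeta\|Qz\|^2\le2NL(Bk/N)^{\vartheta/2}\le\delta^4N/M^2,$$
provided $\gamma$ is small enough in terms of $\delta$.

Let $D=D(\zeta)$ be the diagonal projection onto the coordinates $\mu$ with $\mathbb E_\zeta(Qz)_\mu^2\le\delta^2$. The number $d$ of discarded coordinates satisfies
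$$\mathbb Ed\le\delta^2N/M^2.\tag{16}$$

*The minorant.* Setting rows to zero does not increase $F$. So (10) gives $F(X)\ge G(DX_0,X_j^Ta)-w$ for every $j$. Replacing $G$ by its tangent plane at $(\zeta^j,h^j)$ and averaging over $j$, we obtain
$$F(X)\ge\ell_1(X):=-w+\frac1m\sum_{j=1}^m\Big[G(\zeta^j,h^j)+\langle\Gamma_j,DX_0-\zeta^j\rangle+\omega_j(\sigma)\cdot(X_j^Ta-h^j)\Big].$$

Grothendieck's inequality [14] states that, for vectors $f_\mu,g_i$ in the unit ball of a real Hilbert space,
$$\Big|\sum_{\mu,i}X_{\mu i}\langle f_\mu,g_i\rangle\Big|\le K_G\max_{\chi,\sigma}\chi\cdot X\sigma,$$
where the maximum is over sign vectors and $K_G$ is universal. Apply it in $L^2(\mathbb E_\zeta)$ with $g_i=\sigma_i$, with $f_\mu=(DQz)_\mu/\delta$ on the rows of $X_0$, and with $f_\mu=0$ elsewhere. By (4), there is $C_1$, independent of $\delta$, such that
$$|\langle DQ\Gamma,X_0\rangle|\le C_1\delta F(X)\qquad\text{for all }X.\tag{17}$$
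Thus the random affine function
$$\ell(X)=\frac{\ell_1(X)-\langle DQ\Gamma,X_0\rangle}{1+C_1\delta}$$
satisfies $\ell\le F$ everywhere.

*Its slope.* On the block $X_0$, the gradient of $(1+C_1\delta)\ell$ is $D(\bar\Gamma-\Gamma)+D(1-Q)\Gamma$. Conditional independence and $\|\Gamma_j\|^2\le LN$ give $\mathbb E\|\bar\Gamma-\Gamma\|^2\le LN/m$. The $i$-th column of $(1-Q)\Gamma$ is $N^{-1/2}\mathbb E_\zeta[(1-Q)z\,\sigma_i]$, and by (15) its squared norm is at most $L/(\gamma N)$. On the block $X_j$ the gradient is $a\,\omega_j(\sigma)^T/m$. Altogether,
$$\mathbb E\|\nabla\ell\|^2\le\frac{2LN}m+\frac{2L}\gamma+\frac{\|a\|^2N}m\le C_\delta.\tag{18}$$

*Its value at $\xi$.* Since $\mathbb E[\zeta\mid\zeta^1,h^1]=(1-\delta)\zeta^1$,
$$\mathbb E\ell_1(\xi)=g(a)-w-\delta\,\mathbb E\langle\Gamma_1,\zeta^1\rangle-\mathbb E\langle\Gamma_1,(1-D)\zeta\rangle.$$
By the definition of $\mathcal D$,
$$|\langle\Gamma_1,\zeta^1\rangle|\le\sqrt{LN}\,\|\zeta^1\|_{\rm op},\qquad|\langle\Gamma_1,(1-D)\zeta\rangle|\le M\sqrt d\,\|\zeta\|_{\rm op}.$$
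Using (5), (14), (16) and (17), we conclude that $\mathbb E\ell(\xi)\ge\mathbb EF(\xi)-C\delta N$.

*Conclusion.* Let $\Phi$ be the supremum of all affine minorants of $F$ whose slope has norm at most $R$. It is deterministic, convex and $R$-Lipschitz, and $0\le\Phi\le F$. Moreover,
$$\Phi(\xi)\ge\ell(\xi)-F(\xi)\mathbf 1\{\|\nabla\ell\|>R\}.$$
By (18) and the Cauchy–Schwarz inequality, $\mathbb E\Phi(\xi)\ge\mathbb EF(\xi)-C\delta N-C_\delta N/R$. Choosing first $\delta$ and then $R$ proves Proposition 1(b). $\square$

## Appendix B. Proof of Proposition 2

Fix $t$ and an integer $D\ge1$, and write $V=V_t(\xi)$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and may depend on $t$ and $D$. The constants $C$ do not.

### i. The expansion over graphs

View the entries of $\xi$ as the edges of the complete bipartite graph between the two layers. For an edge set $S$, let $[S]$ be its set of endpoints and let $\xi^S=\prod_{e\in S}\xi_e$. Expand
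$$V_{\mu i}=\sum_S\hat v(\mu,i,S)\,\xi^S.$$
By (6), $\sum\hat v^2=\mathbb E\|V\|^2=O(1)$.

The map $V_t$ is equivariant under signed permutations of rows and columns. Sign changes show that $\hat v(\mu,i,S)=0$ unless $\mu$ and $i$ are exactly the vertices of odd degree in $S$. We consider only such triples. In them, $\mu$ and $i$ are connected by a path in $S$. Permutations show that $\hat v$ depends only on the isomorphism type of the triple. A type with $k$ vertices has order $N^k$ copies, so
$$\hat v(\mu,i,S)=O(N^{-|[S]|/2}).\tag{19}$$

By convexity, $\langle V,Y\rangle\le F_t(\xi+Y)-F_t(\xi)\le F(\xi+Y)$ for every $Y$. We take $Y=\xi$, and then the supremum over $\|Y\|_{\rm op}\le\sqrt N$. By (3) and (5),
$$\mathbb E\langle V,\xi\rangle\le CN,\qquad\mathbb E\|V\|_*\le C\sqrt N,\tag{20}$$
where $\|\cdot\|_*$ is the nuclear norm.

Let $\partial_eV=(V|_{\xi_e=1}-V|_{\xi_e=-1})/2$. By (7), $tN\|\partial_eV\|^2\le(\partial_eV)_e$. The right side has expectation $\mathbb E\xi_eV_e$. Summing over $e$ gives
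$$\sum_{\mu,i,S}|S|\,\hat v(\mu,i,S)^2\le C/t.\tag{21}$$

### ii. Only chains contribute

Call $(\mu,i,S)$ *decorated* if $S=S'\sqcup S''$, where $S''\ne\emptyset$ and $[S'']$ has at most one vertex in common with $[S']\cup\{\mu,i\}$. Otherwise call it a *chain*.

**Lemma 4.** *The sum of $\hat v^2$ over decorated triples with $|S|\le D$ is $o(1)$.*

**Proof.** There are finitely many types. Fix one, with coefficient $\hat v$, and fix a splitting $S'\sqcup S''$ of a representative. Let $x$ be the common vertex, if there is one.

Divide each layer into three parts of almost equal size, labelled $1,2,3$. Consider the copies of the type in which $x$ lies in part 1, the other vertices of $S''$ lie in part 2, and all remaining vertices lie in part 3. Their number $n$ is at least a fixed fraction of the number of all copies. It therefore suffices to show $\hat v^2n=o(1)$.

Colour an edge blue if it touches part 2, and red otherwise. In these copies $S''$ is blue and $S'$ is red. Let $U$ be the sum of $\xi^Se_{\mu i}$ over these copies, where the $e_{\mu i}$ are the matrix units. Then $\mathbb E\|U\|^2=n$ and $\mathbb E\langle V,U\rangle=\hat vn$.

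Grouping the copies by the position of $x$, we can write $U=\sum_xf_xU_x$. Here $f_x$ is a centered scalar function of the blue weights, and $U_x$ is a matrix function of the red weights. If there is no common vertex, the sum has one term. So, given the red weights, $U$ is centered and lies in a subspace of dimension at most $N+P$. Let $\Pi$ project onto this subspace. For any function $y$ of the red weights, the Cauchy–Schwarz inequality gives
$$\hat v^2n\le\mathbb E\|\Pi V-y\|^2.\tag{22}$$

Fix the red weights. By (7), changing $k$ blue weights changes $V$ by at most $2\sqrt k/(tN)$. The range of $\Pi V$ therefore has diameter $O(1)$. For fixed $\delta>0$ it is covered by $e^{O(N)}$ balls of radius $\delta$. One of these balls, with center $y$, has a preimage $\mathcal A$ of probability at least $e^{-O(N)}$.

By the bounded differences inequality, the mean Hamming distance to $\mathcal A$ is at most $\sqrt{NP\ln(1/\mathbb P(\mathcal A))}=O(N^{3/2})$. The right side of (22) is thus at most $2\delta^2+O(N^{-1/2})$. Let $N\to\infty$ and then $\delta\to0$. $\square$

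### iii. The fourth moment of chains

Let $U_d$ be the part of the expansion of $V$ carried by chains with $d$ edges.

**Lemma 5.** *For $1\le d\le D$,*
$$\big(\mathbb E\|U_dU_d^T\|^2\big)^{1/2}\le\sqrt{\frac{d+1}{\min(N,P)}}\ \mathbb E\|U_d\|^2+O(N^{-1}).$$

**Proof.** *Separators.* Let $\mu,\nu$ be connected vertices of a graph. Call $x$ a separator if it lies on every path from $\mu$ to $\nu$, endpoints included. Let $H(x)$ be the set of edges of the graph that touch the component of $\mu$ obtained when $x$ is deleted, with $H(\mu)=\emptyset$.

The map $x\mapsto|H(x)|$ is injective on separators. To see this, fix a simple path from $\mu$ to $\nu$ and let $x$ precede $x'$ on it. The component defining $H(x)$ contains no vertex of the path after $x$. It is therefore contained in the component defining $H(x')$. The edge of the path that follows $x$ belongs to $H(x')\setminus H(x)$.

*Cuts.* A *cut* of a chain $(\mu,i,S)$ at $x$ is a partition $S=H\sqcup J$ such that
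$$([H]\cup\{\mu\})\cap([J]\cup\{i\})=\{x\}.$$
Then $x$ is a separator for $\mu$ and $i$, and $H(x)\subset H$. The edges of $H\setminus H(x)$ meet the other edges and $\{\mu,i\}$ at most in $x$. Since the triple is a chain, $H=H(x)$. Hence a chain has at most one cut with a given value of $|J|$.

*Power counting.* We have
$$(U_dU_d^T)_{\mu\nu}=\sum_{i,S,T}\hat v(\mu,i,S)\,\hat v(\nu,i,T)\,\xi^{S\triangle T},$$
where both triples are chains with $d$ edges. Call $(\mu,\nu,S\triangle T)$ the *output* of a term. Terms with different outputs are orthogonal.

Call a vertex of $[S]\cap[T]$ *surviving* if it belongs to $[S\triangle T]\cup\{\mu,\nu\}$, and *cancelled* otherwise. Consider an isomorphism type of $(\mu,\nu,i,S,T)$ with $n_0$ cancelled and $n_1$ surviving vertices, and put $k=|[S]|+|[T]|$. This type has $O(N^{k-2n_0-n_1})$ outputs. Each output arises from $O(N^{n_0})$ terms, and by (19) each term has coefficient $O(N^{-k/2})$. The contribution of the type therefore has squared $L^2$ norm $O(N^{-n_1})$.

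A cancelled vertex has the same incident edges in $S$ and in $T$, so its neighbours lie in $[S]\cap[T]$. If $n_1=0$, following a path of $S$ from $i$ would show that $\mu$ is cancelled, which is impossible. The types with $n_1\ge2$ contribute $O(N^{-1})$ in norm. It remains to treat $n_1=1$.

*Terms with one surviving vertex.* Call this vertex $x$, and put $J=S\cap T$, $H=S\setminus T$ and $H'=T\setminus S$. Every vertex of $[J]\cup\{i\}$ other than $x$ is cancelled, and no vertex of $[H]\cup\{\mu\}$ is. The two sets intersect, since $\mu$ and $i$ are connected in $S$. So $H\sqcup J$ is a cut of $(\mu,i,S)$ at $x$. Likewise $H'\sqcup J$ is a cut of $(\nu,i,T)$ at $x$.

Also $([H]\cup\{\mu\})\cap([H']\cup\{\nu\})=\{x\}$. Thus, in the graph $H\cup H'$, the vertex $x$ is a separator for $\mu$ and $\nu$, and $H(x)=H$. Since $|H|=|H\cup H'|/2$, the output determines $x$, $H$, $H'$ and $j=|J|$.

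The squared norm of the sum of these terms is consequently
$$\sum_{j=0}^d\sum_x\sum_{\mu,H}\sum_{\nu,H'}\Big(\sum_{i,J}\hat v(\mu,i,H\cup J)\,\hat v(\nu,i,H'\cup J)\Big)^2\le\sum_{j=0}^d\sum_xw_j(x)^2.$$
The sums on the left run over the terms just described, and we applied the Cauchy–Schwarz inequality in $(i,J)$. On the right, $w_j(x)$ is the sum of $\hat v^2$ over the chains with $d$ edges that have a cut at $x$ with $|J|=j$.

Uniqueness of cuts gives $\sum_xw_j(x)\le\mathbb E\|U_d\|^2$. By symmetry $w_j$ is constant on each layer, so $w_j(x)\le\mathbb E\|U_d\|^2/\min(N,P)$. The lemma follows. $\square$

### iv. Conclusion

For a random matrix $X$, let $|X|_p=(\mathbb E\operatorname{tr}(XX^T)^{p/2})^{1/p}$. Put $U=\sum_{d\le D}U_d$ and $v=\mathbb E\|V\|^2$. Lemma 5, the triangle inequality and the orthogonality of the $U_d$ give
$$N^{1/4}|U|_4\le C\sum_{d\le D}(d+1)^{1/4}|U_d|_2+o(1)\le CD^{3/4}|U|_2+o(1).$$
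By Hölder's inequality for Schatten norms and (20),
$$|U|_2^2=\mathbb E\langle V,U\rangle\le|V|_{4/3}|U|_4\le|V|_1^{1/2}|V|_2^{1/2}|U|_4\le Cv^{1/4}D^{3/4}|U|_2+o(1).$$
Thus $|U|_2^2\le CD^{3/2}\sqrt v+o(1)$. Lemma 4 and (21) control the rest of the expansion, and we obtain
$$v\le CD^{3/2}\sqrt v+\frac C{tD}+o(1).$$
Hence $v\le CD^3+C/(tD)+o(1)$. The choice $D=\lceil t^{-1/4}\rceil$ proves Proposition 2. $\square$

## Appendix C. Proof of Proposition 3

**(a)** Jensen's inequality gives $\mathbb EF\ge N\ln2+P\,\mathbb Eu(\xi_1^1)\ge N\ln2+c_1N$ for some $c_1>0$. By convexity,
$$F((1-t)\xi)\le(1-t)F(\xi)+tN\ln2.$$
Take $t=2\varepsilon/c_1\le1/2$. By Proposition 1(a), $F((1-t)\xi)\le\mathbb EF(\xi)-\varepsilon N$ with probability at least $1/2$.

The law of $(1-t)\xi$ has relative entropy at most $Ct^2N^2$ with respect to that of $\xi$. An event of probability at least $1/2$ under the first law therefore has probability at least $\frac14e^{-2Ct^2N^2}$ under the second.

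**(b)** It suffices to exhibit one Boolean matrix in the event. Paley's construction gives a Hadamard matrix of order $q+1$ for each prime $q\equiv3\pmod4$. By the prime number theorem for progressions, there is one of order $n\ge\max(N,P)$ with $n/N\to\max(1,\alpha)$. A $P\times N$ submatrix $X$ has $\|X\|_{\rm op}^2\le n$, so
$$\frac{F(X)}N\le\ln2+\frac\beta2\max(1,\alpha)+o(1).$$
Keeping only the term of $Z(\xi)$ in which $\sigma$ is the first pattern gives $A^Q_{P,N}\ge\beta(1+\alpha)/2-o(1)$. This settles the case $\alpha<1$, $\alpha\beta>2\ln2$.

For $\alpha\ge1$ we need $\mathbb EF\ge N\ln2+\beta P/2+cN$. Let $J=\beta\xi^T\xi/N$ and $I=\{1,\dots,\lfloor N/2\rfloor\}$. In the Gibbs variational principle, take the spins in $I$ uniform. Take the other spins conditionally independent, with means $t\operatorname{sgn}h_j$, where $h_j=\sum_{i\in I}J_{ij}\sigma_i$.

The entropy lost is at most $t^2N$. Since $J$ is positive semidefinite with diagonal $\beta P/N$, the off-diagonal couplings inside $I^c$ contribute at least $-Ct^2N$. Those inside $I$ contribute zero. The cross couplings contribute $t\sum_{j\notin I}\mathbb E|h_j|$, which is at least $ctN$ by two applications of Khintchine's inequality. A small fixed $t$ gives the claim.

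**(c)** Write $F^\theta$ for the extensive free energy with threshold, and $m(\sigma)=N^{-1}\sum_i\sigma_i$. Constants may depend on $\theta$. We shall use
$$|F^\theta(X)-F^\theta(Y)|\le\frac\beta2\big(\|X\|_{\rm op}+\|Y\|_{\rm op}\big)\|X-Y\|_{\rm op}.\tag{23}$$

Let $\xi'$ have independent rows, each uniform among the sign vectors of zero sum. These rows are sub-Gaussian, by Hoeffding's inequality for sampling without replacement. The usual net argument thus gives (5) for $\xi'$, with a larger $\Lambda$.

Independently, let $s=(s_\mu)$ have the law of the vector of row sums of $\xi$. We generate $\xi$ from $\xi'$ by flipping, in row $\mu$, a uniformly chosen set of $|s_\mu|/2$ entries of sign opposite to $s_\mu$. Then
$$\mathbb E[\xi\mid\xi',s]=\xi'+\frac{s\mathbf 1^T}N-\operatorname{diag}\Big(\frac{|s_\mu|}N\Big)\xi'.$$
By (23), dropping the last term changes the expectation of $F^\theta$ by $o(N)$. Let $\omega'$ be the Gibbs measure of $F^\theta(\xi')$, and let $v=\mathbb E\omega'(m^2)$. Jensen's inequality, applied first to the flips and then to $\omega'$, gives
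$$\mathbb EF^\theta(\xi)\ge\mathbb EF^\theta(\xi')+\frac{\beta P}2v-o(N).\tag{24}$$
The same argument shows $\mathbb EF^0(\xi)\ge\mathbb EF^0(\xi')-o(N)$. Convexity in $\theta$ gives $\mathbb EF^0(\xi')\ge\mathbb EF^\theta(\xi')-|\theta|N\sqrt v$.

Next let $\omega$ be the Gibbs measure of $F^0(\xi)$ and $y=\xi^Tz/\sqrt N$. Jensen's inequality and the symmetry $z\mapsto-z$ yield
$$F^\theta(\xi)-F^0(\xi)=\ln\omega\Big(\prod_i\frac{\cosh(y_i+\theta)}{\cosh y_i}\Big)\ge\frac12\sum_i\omega\Big(\ln\Big(1+\frac{\sinh^2\theta}{\cosh^2y_i}\Big)\Big).$$
If $\|\xi\|_{\rm op}\le\Lambda\sqrt N$, then $\omega(\|y\|^2)\le CN$, and the right side is at least $cN$. Combining these bounds with (24), we get
$$\mathbb EF^\theta(\xi)-\mathbb EF^\theta(\xi')\ge N\max\big(cv,\ c-|\theta|\sqrt v\big)-o(N)\ge c_2N$$
for some $c_2>0$.

Fix a small $\delta>0$. The event that $|s_\mu|\le\delta\sqrt N$ for all $\mu$ has probability at least $e^{-C_\delta N}$. By Markov's inequality, the independent event
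$$\big\{\|\xi'\|_{\rm op}\le\Lambda\sqrt N,\ \ F^\theta(\xi')\le\mathbb EF^\theta(\xi')+\delta N\big\}$$
has probability at least $c\delta$.

Given both events, every row of $\xi-\xi'$ has $\ell^1$ norm at most $\delta\sqrt N$. By Chernoff's bound, with probability tending to one every column has $\ell^1$ norm at most $C\delta\sqrt N$. In that case $\|\xi-\xi'\|_{\rm op}\le C\delta\sqrt N$ by the Schur test, and (23) gives
$$F^\theta(\xi)\le\mathbb EF^\theta(\xi)-(c_2-C\delta)N.$$
Choosing $C\delta\le c_2/2$ completes the proof. $\square$
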